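# A short proof of the validity of the local bootstrap for Markov processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A short proof is given that the local bootstrap of Paparoditis and Politis consistently estimates, with probability one, the variance and the distribution of a linear statistic. The data form a stationary Markov process of order $p$ with a positive, regular transition density on a compact set which is nowhere thin, such as an interval. The main step is a counting argument which yields a Doeblin condition for the bootstrap chain, with constants free of the sample size $T$. The martingale central limit theorem then completes the proof. The resampling kernel is positive and Lipschitz, and the resampling width need only satisfy $b\to0$ and $Tb^{p+1}/\log^3T\to\infty$.

*MSC:* primary 62G09; 62M05; secondary 60J05

*Keywords:* Doeblin condition; Local bootstrap; Markov dependence; Martingale approximation

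## 1. Introduction

This paper concerns resampling for a stationary real-valued process $\{X_t\}$ which is Markov of order $p$, i.e., which satisfies

$$P(X_{t+1}\le y\mid X_j,\ j\le t)=F(y\mid \mathbf Y_t),\qquad \mathbf Y_t=(X_t,\dots,X_{t-p+1}).$$

The local bootstrap of Paparoditis and Politis (2002), cited below as PP, extends a pseudo-series by choosing an observed state $\mathbf Y_j$ near the current state and appending $X_{j+1}$. Their main result, Theorem 4.1 of PP, says that this procedure is strongly consistent for linear statistics. The hard part is to show that the pseudo-series forgets its past at a rate independent of the sample size $T$. Its transition laws are discrete, and distant states put almost all their mass on different observations, so one step is not enough.

To see how the difficulty is overcome, take $p=1$ and cut the state space into cells whose length is about the resampling width $b$. The data contain at least a constant times $Tb^2$ transitions from any cell to any other. Each transition out of the current cell is resampled with probability at least a constant times $1/(Tb)$. Hence, with probability bounded away from zero, a bootstrap step picks one of the roughly $1/b$ cells *uniformly*, and then copies a random observed transition from the current cell into the chosen one. After one such step the cell is independent of the starting point. After two, so is the value.

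Uniform mixing bounds are known for related procedures. Rajarshi (1990) and Horowitz (2003) resample from an estimated transition density, and Franke et al. (2002) treat the nonparametric autoregressive bootstrap by coupling. On a fixed finite state space, Su et al. (2026) combine a Doeblin condition with the martingale central limit theorem. Markov resampling for kernel estimators is studied by Paparoditis and Politis (2001) and Neumann (2002). Resampling by cells is itself a known method, cf. Anatolyev and Vasnev (2002); here it serves only as a lower bound for the local bootstrap.

The closest work is the proof in PP. It uses a moment inequality for mixing sequences, Helly's selection theorem, an auxiliary series smoothed by noise, the Csáki–Fischer theorem and Ibragimov's central limit theorem. None of these is needed below, although we keep the covering argument of PP. Our other tools are also classical: an exponential bound in the manner of Freedman (1973), the perturbation identity of Schweitzer (1968), and the martingale decomposition of Gordin and Lifšic (1978). Each is derived where it is used. The counting argument also repairs the mixing bound of PP, which fails at lag one; see Remark 3.1.

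Section 2 gives the assumptions, including a boundary condition on the state space which is implicit in PP. Section 3 states three properties of the bootstrap chain, Section 4 the main theorem, and Section 5 concludes. The proofs are in Appendix A. Appendix B is a supplement on vanishing limit variance, a case which PP do not consider.

## 2. The setting

### 2.1. Notation and assumptions

Lebesgue measure is denoted by $\lambda$ and the supremum norm by $\|\cdot\|$. The letters $c,C$ stand for positive nonrandom constants, free of $T$, which may change from line to line.

**(A1)** $\{X_t,\ t\in\mathbf Z\}$ is a strictly stationary Markov process of order $p\ge1$ with values in a compact set $S\subset\mathbf R$.

**(A2)** $\mathbf Y_t$ has a bounded density $f_{\mathbf Y}$ on $S^p$, and $F(\cdot\mid\mathbf x)$ has a density $f(\cdot\mid\mathbf x)$ on $S$, bounded uniformly in $\mathbf x\in S^p$. The maps $\mathbf x\mapsto F(y\mid\mathbf x)f_{\mathbf Y}(\mathbf x)$, $y\le\infty$, are Lipschitz on $S^p$, and the maps $y\mapsto f(y\mid\mathbf x)$ are Lipschitz on $S$, with a common constant.

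**(A3)** $f(y\mid\mathbf x)>0$ on $S\times S^p$, and $S$ is nowhere thin, i.e.,

$$\lambda(S\cap[x-r,x+r])\ge cr\qquad(x\in S,\ 0<r\le1).\tag{1}$$

**(B1)** The kernel $W$ is a bounded, Lipschitz, strictly positive probability density on $\mathbf R^p$.

**(B2)** The width $b=b(T)$ satisfies $b\to0$ and $Tb^{p+1}/\log^3T\to\infty$.

PP take $b\asymp T^{-\delta}$ with $0<\delta<1/(2p)$, which implies (B2) because $p+1\le2p$. Their further assumptions of geometric ergodicity, symmetry of $W$ and a first moment for $W$ will not be used.

**Remark 2.1.** PP state the Lipschitz conditions on the whole space and do not state (1). Taken literally, their conditions conflict at the boundary: a density which is continuous on $\mathbf R$ and carried by $S$ vanishes at $\max S$. We therefore impose the Lipschitz conditions on $S$ only.

What PP obtain from continuity across the boundary, and use in proving their Theorem 3.2, is the bound $b^{-p}EW((\mathbf x-\mathbf Y_t)/b)\ge c$ on $S^p$. This bound implies (1). Indeed, take $\mathbf x=(x,\dots,x)$. For a large fixed $R$, the event $|\mathbf x-\mathbf Y_t|>Rb$ contributes at most $c/2$, and its complement at most $Cb^{-p}\lambda(S\cap[x-Rb,x+Rb])^p$.

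Thus (1) asks for nothing beyond what the original argument uses, and it holds for every finite union of nondegenerate compact intervals. It cannot be omitted from Theorem 3.1 below: if $p=1$ and $S=[0,1]\cup\{2\}$, the law of the data does not determine $F(\cdot\mid2)$.

### 2.2. The bootstrap chain

Given $X_1,\dots,X_T$ and starting values $X_1^*,\dots,X_p^*\in S$, the local bootstrap draws $X_{t+1}^*$ from $Q_T(\mathbf Y_t^*,\cdot)$, where

$$Q_T(\mathbf x,\cdot)=\frac{\sum_j W((\mathbf x-\mathbf Y_j)/b)\,\delta_{X_{j+1}}}{\sum_j W((\mathbf x-\mathbf Y_j)/b)}.\tag{2}$$

Here and below $j$ runs from $p$ to $T-1$. Let $F_T^*(\cdot\mid\mathbf x)$ be the distribution function of (2), and put $Q(\mathbf x,dy)=f(y\mid\mathbf x)\,dy$. Starred expectations and laws are conditional on the data.

For fixed $q\ge p$, the blocks $\mathbf V_t=(X_t,\dots,X_{t-q+1})$ and $\mathbf V_t^*=(X_t^*,\dots,X_{t-q+1}^*)$ are Markov chains on $S^q$. Their transition operators are denoted by $P$ and $P_T$, and the law of $\mathbf V_t$ by $\pi$. We write $\pi\varphi=\int\varphi\,d\pi$.

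## 3. Properties of the bootstrap chain

The first property is consistency of the one-step transitions, which is Theorem 3.2 of PP.

**Theorem 3.1.** *Under (A1)–(A3) and (B1)–(B2),*

$$\sup_{y\in\mathbf R}\ \sup_{\mathbf x\in S^p}|F_T^*(y\mid\mathbf x)-F(y\mid\mathbf x)|\to0\quad a.s.$$

The second is the loss of memory described in the Introduction.

**Theorem 3.2.** *Under the same assumptions, fix $q\ge p$. There are nonrandom $C<\infty$ and $\varrho\in(0,1)$ such that, almost surely for all large $T$, the operator $P_T$ has a unique invariant law $\pi_T$ and*

$$\|P_T^k\varphi-\pi_T\varphi\|\le C\varrho^k\|\varphi\|\tag{3}$$

*for all $k\ge0$ and all bounded Borel $\varphi$ on $S^q$. The same bound holds for $P$ and $\pi$.*

The bootstrap series thus has a stationary version, whose blocks of length $q$ have law $\pi_T$. The third property contains Theorem 3.3 of PP, since weak convergence to a continuous distribution function is uniform.

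**Theorem 3.3.** *Under the same assumptions, almost surely $\pi_T\Rightarrow\pi$ for every $q\ge p$.*

**Remark 3.1.** Theorem 3.4 of PP bounds the maximal correlations of the stationary bootstrap series by $\rho_T^*(n)\le\varrho^n$, with $\varrho<1$ free of $T$. In fact $\rho_T^*(1)\to1$. The observations are almost surely distinct, so $X_{t+1}^*=X_{J+1}$ determines $X_J$. The proof of Theorem 3.1, with $|x_1-X_j|$ in place of $\chi(X_{j+1})$, gives $E^*|X_t^*-X_J|\to0$. These variables are bounded and $\operatorname{Var}^*X_t^*\to\operatorname{Var}X_t>0$, so their correlation tends to one. Bound (3) takes the place of that theorem.

## 4. Applications

### 4.1. Linear statistics

For a function $g$ on $S^m$, let $Z_t=g(X_t,\dots,X_{t+m-1})$ and

$$\hat\theta_T=\frac1{T-m+1}\sum_{t=1}^{T-m+1}Z_t,\qquad\theta=EZ_1,\qquad\sigma_g^2=\operatorname{Var}Z_1+2\sum_{k\ge1}\operatorname{Cov}(Z_1,Z_{1+k}).$$

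Define $Z_t^*$ and $\hat\theta_T^*$ from the pseudo-series in the same way, and let $\theta^*$ be the mean of $Z_t^*$ in its stationary version. Kolmogorov's distance is denoted by $d_0$.

**Theorem 4.1.** *Assume (A1)–(A3) and (B1)–(B2). Let $g$ be continuous on $S^m$ or, more generally, bounded, Borel and continuous Lebesgue almost everywhere. Then with probability one, for any choice of starting distributions on $S^p$:*

1. *$\operatorname{Var}^*(\sqrt T\,\hat\theta_T^*)\to\sigma_g^2$;*
2. *both $\mathcal L^*(\sqrt T(\hat\theta_T^*-\theta^*))$ and $\mathcal L(\sqrt T(\hat\theta_T-\theta))$ converge weakly to $N(0,\sigma_g^2)$, and if $\sigma_g^2>0$,*

$$d_0\bigl\{\mathcal L^*(\sqrt T(\hat\theta_T^*-\theta^*)),\ \mathcal L(\sqrt T(\hat\theta_T-\theta))\bigr\}\to0.\tag{4}$$

This contains Theorem 4.1 of PP. There $g$ is continuous, the proof starts the bootstrap chain from its invariant law, and $\sigma_g^2>0$ is stated in the display which defines $\sigma_g^2$. For completeness, Appendix B shows that positivity can be dispensed with in that setting.

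**Proposition 4.1.** *Assume (A1)–(A3) and (B1)–(B2). If $g$ is continuous and the bootstrap series is stationary, then (4) holds almost surely also when $\sigma_g^2=0$.*

### 4.2. Vector statistics and lag reversibility

The exceptional null set in the proof of Theorem 4.1 does not depend on $g$. For $g=(g_1,\dots,g_s)$ we may therefore apply the theorem to all linear combinations at once. Polarization gives convergence of the covariance matrix, and the Cramér–Wold device gives the common normal limit. If every $\sigma_{g_u}^2$ is positive, this limit has a continuous distribution function and (4) follows. This is Theorem 4.2 of PP.

The choice $m=r+1$, $g=1\{x_{r+1}>x_1\}$ is also allowed in Theorem 4.1. It gives Proposition 4.1 of PP on the lag reversibility coefficient, where the limit variance is again taken to be positive.

## 5. Conclusions

Under the assumptions of Section 2, the validity of the local bootstrap follows from two facts about the data. Kernel averages approximate the true transition law, and every string of $p+1$ cells occurs often. The first identifies the limit, and the second makes the bootstrap chain forget its past. Both come from one elementary exponential bound.

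## Appendix A. Proofs

**Lemma A.1.** *The functions $f_{\mathbf Y}(\mathbf x)$ and $f(y\mid\mathbf x)$ are continuous and lie in an interval $[c,C]$, for $\mathbf x\in S^p$ and $y\in S$.*

**Proof.** By (1), nonempty relatively open subsets of $S$ have positive measure. Put $k(y,\mathbf x)=f(y\mid\mathbf x)f_{\mathbf Y}(\mathbf x)$. By (A2), the functions $k(\cdot,\mathbf x)$ are bounded and equi-Lipschitz, and their indefinite integrals are continuous in $\mathbf x$. So if $\mathbf x_n\to\mathbf x$, the only possible uniform limit point of $k(\cdot,\mathbf x_n)$ is $k(\cdot,\mathbf x)$. By the Arzelà–Ascoli theorem, $k$ is continuous. So is $f_{\mathbf Y}$, by (A2) with $y=\infty$. Stationarity gives

$$f_{\mathbf Y}(y,x_1,\dots,x_{p-1})=\int_Sk(y,\mathbf x)\,dx_p$$

almost everywhere, hence everywhere on $S^p$. Thus $f_{\mathbf Y}(\mathbf x)>0$ implies $f_{\mathbf Y}(y,x_1,\dots,x_{p-1})>0$ for all $y\in S$. Applying this $p$ times shows $f_{\mathbf Y}>0$ on $S^p$. Hence $f=k/f_{\mathbf Y}$ is continuous, and compactness gives the bounds. $\square$

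Let $\mathcal F_t=\sigma(X_i,\ i\le t)$. Given $\mathcal F_{j-p}$, the vector $(X_{j+1},\mathbf Y_j)$ has density

$$f(y\mid\mathbf u)f_j(\mathbf u),\qquad\text{with } c\le f_j\le C\text{ on }S^p,\tag{A.1}$$

because $f_j$ is a product of $p$ transition densities.

Call an event *negligible* if its probability is at most $CT^{-\log T}$. By the Borel–Cantelli lemma, if for each $T$ we list polynomially many negligible events, with the same $C$, then almost surely none of them occurs for large $T$.

**Lemma A.2.** *For Borel $\psi:S^{p+1}\to[0,1]$, put $\psi_j=\psi(X_{j+1},\mathbf Y_j)$ and $\bar\psi_j=E(\psi_j\mid\mathcal F_{j-p})$. For $T\ge3$, outside an event of probability at most $2(p+1)T^{-\log T}$,*

$$\Bigl|\sum_j\psi_j-\sum_j\bar\psi_j\Bigr|\le\frac1{\log T}\sum_j\bar\psi_j+(p+1)\log^3T.$$

**Proof.** For $|a|\le1$ we have $e^{a\psi_j}\le1+(a+a^2)\psi_j$. Hence $\xi_j=a(\psi_j-\bar\psi_j)-a^2\bar\psi_j$ satisfies $E(e^{\xi_j}\mid\mathcal F_{j-p})\le1$. Restrict $j$ to one residue class modulo $p+1$. The terms preceding $\xi_j$ are then $\mathcal F_{j-p}$-measurable, so $E\exp\sum\xi_j\le1$. By Markov's inequality, $\sum\xi_j\le\log^2T$ except with probability at most $T^{-\log T}$. Take $a=\pm1/\log T$ and add over the classes. $\square$

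**Proof of Theorem 3.1.** For Borel $\chi:S\to[0,1]$, let

$$D(\mathbf x,\chi)=\sum_jW((\mathbf x-\mathbf Y_j)/b)\,\chi(X_{j+1}),$$

so that $Q_T\chi(\mathbf x)=D(\mathbf x,\chi)/D(\mathbf x,1)$. By (A.1), the corresponding sum of conditional means is

$$\bar D(\mathbf x,\chi)=\sum_j\int_{S^p}W((\mathbf x-\mathbf u)/b)\,Q\chi(\mathbf u)f_j(\mathbf u)\,d\mathbf u.$$

We have $cTb^p\le\bar D(\mathbf x,1)\le CTb^p$. The upper bound holds because $\int W=1$, and the lower one by (1), because $W\ge c$ on $[-1,1]^p$. By Lemma A.1, the functions $Q\chi$ have a common modulus of continuity $\omega\le1$. So, by dominated convergence,

$$|\bar D(\mathbf x,\chi)-Q\chi(\mathbf x)\bar D(\mathbf x,1)|\le CTb^p\int W(\mathbf z)\,\omega(b|\mathbf z|)\,d\mathbf z=o(Tb^p).$$

Apply Lemma A.2, after dividing by $\|W\|$, and use (B2). We obtain nonrandom $\varepsilon_T\to0$ such that, for large $T$ and each pair $(\mathbf x,\chi)$, outside a negligible event,

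$$cTb^p\le D(\mathbf x,1)\le CTb^p,\qquad|D(\mathbf x,\chi)-Q\chi(\mathbf x)D(\mathbf x,1)|\le\varepsilon_TTb^p.\tag{A.2}$$

Fix $\chi$ and use (A.2) at the $O(T^{2p})$ points of a $T^{-2}$-net of $S^p$. Moving $\mathbf x$ by $T^{-2}$ changes $D$ by $O(1/(Tb))=o(1)$, and $Q\chi$ by at most $\omega(T^{-2})$. Hence, after adjusting $c$, $C$ and $\varepsilon_T$, almost surely (A.2) holds for all $\mathbf x\in S^p$ and all large $T$. In particular $\|Q_T\chi-Q\chi\|\to0$.

Take $\chi=1_{(-\infty,y]}$ for each rational $y$. Since $F_T^*(\cdot\mid\mathbf x)$ is monotone, $|F(y\mid\mathbf x)-F(y'\mid\mathbf x)|\le C|y-y'|$ and $S$ is bounded, convergence on finite grids gives uniformity in $y$. $\square$

**Proof of Theorem 3.2.** Choose a maximal set of points of $S$ at mutual distances at least $b$, and assign each point of $S$ to the nearest of them, breaking ties to the left. This partitions $S$ into cells $I_1,\dots,I_K$ of diameter at most $2b$ and, by (1), of measure at least $cb$. Thus $c/b\le K\le C/b$. Write $[\mathbf x]\in\{1,\dots,K\}^p$ for the cell labels of the coordinates of $\mathbf x$, and put

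$$J(\mathbf a,i)=\{j:\ [\mathbf Y_j]=\mathbf a,\ X_{j+1}\in I_i\}.$$

By (A.1), $P(j\in J(\mathbf a,i)\mid\mathcal F_{j-p})\ge cb^{p+1}$. There are polynomially many pairs $(\mathbf a,i)$. So Lemma A.2 and (B2) show that, almost surely for all large $T$,

$$|J(\mathbf a,i)|\ge cTb^{p+1}\qquad\text{for all }\mathbf a,i.$$

Let $\nu_{\mathbf a,i}$ be the empirical law of $\{X_{j+1}:j\in J(\mathbf a,i)\}$, which is carried by $I_i$. Since $W\ge c$ on $[-2,2]^p$ and $D(\mathbf x,1)\le CTb^p$, each $j\in J([\mathbf x],i)$ has weight at least $c/(Tb^p)$ in (2). Consequently, for a nonrandom $\kappa\in(0,1)$ and all $\mathbf x\in S^p$,

$$Q_T(\mathbf x,\cdot)\ \ge\ cb\sum_{i=1}^K\nu_{[\mathbf x],i}\ \ge\ \kappa R_T(\mathbf x,\cdot),\qquad\text{where }R_T(\mathbf x,\cdot)=\frac1K\sum_{i=1}^K\nu_{[\mathbf x],i}.\tag{A.3}$$

A series with transition law $R_T$ can be generated as follows. Let $L_{1-p},\dots,L_0$ be the labels of the starting values, and draw $L_1,L_2,\dots$ independently and uniformly from $\{1,\dots,K\}$. Given the labels, draw the new values independently, the $t$th from $\nu_{(L_{t-1},\dots,L_{t-p}),L_t}$. For $t>p$ no starting label is involved. Hence the block of values at times $p+1,\dots,p+q$ has a law $\mu_T$ which does not depend on the start. Using (A.3) at $p+q$ successive steps gives Doeblin's condition

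$$P_T^{p+q}(\mathbf v,\cdot)\ge\kappa^{p+q}\mu_T\qquad(\mathbf v\in S^q).$$

It follows that $P_T^{p+q}$ multiplies the oscillation $\sup\varphi-\inf\varphi$ by at most $1-\kappa^{p+q}$, while $P_T$ never increases it. An invariant law $\pi_T$ exists because the chain cannot leave the finite set $\{X_1,\dots,X_T\}^q$. For any invariant law, $\pi_T\varphi$ lies between $\inf P_T^k\varphi$ and $\sup P_T^k\varphi$. This proves (3) and uniqueness. The same reasoning applies to $P$ and $\pi$, since $P^q(\mathbf v,\cdot)$ has a density bounded below on $S^q$. $\square$

From now on in this appendix, fix a data sequence for which Theorem 3.1 holds and Theorem 3.2 holds for every $q$.

**Proof of Theorem 3.3.** Let $\varphi$ be continuous on $S^q$. As $P$ preserves continuity, (3) shows that $h=\sum_{k\ge0}(P^k\varphi-\pi\varphi)$ is continuous. It satisfies $h-Ph=\varphi-\pi\varphi$, so by invariance of $\pi_T$,

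$$\pi_T\varphi-\pi\varphi=\pi_T(P_Th-Ph).\tag{A.4}$$

Given $\varepsilon>0$, cover $S$ by finitely many disjoint intervals $(y_{i-1},y_i]$ on which $h$ varies by at most $\varepsilon$ in its first argument, whatever the other arguments. By Theorem 3.1, the masses which $Q_T(\mathbf x,\cdot)$ and $Q(\mathbf x,\cdot)$ give to these intervals differ by $o(1)$, uniformly in $\mathbf x$. Hence $\|P_Th-Ph\|\le2\varepsilon+o(1)$, and (A.4) tends to zero. $\square$

We use the martingale central limit theorem in the following form; cf. Hall and Heyde (1980, Corollary 3.1 and the subsequent remarks). For each $T$, let $M_T$ be a sum of at most $T$ martingale differences, bounded by a constant free of $T$. If the sum of their conditional variances, divided by $T$, converges in probability to a constant $\sigma^2\ge0$, then $M_T/\sqrt T\Rightarrow N(0,\sigma^2)$.

**Proof of Theorem 4.1.** Let $q=\max(m,p)$, and regard $g$ as a function of the $m$ most recent coordinates of a block. Put $g_T=g-\theta^*$ and $h_T=\sum_{k\ge0}P_T^kg_T$. By (3), $\|h_T\|\le C$ and $g_T=h_T-P_Th_T$. Telescoping gives

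$$(T-m+1)(\hat\theta_T^*-\theta^*)=M_T+O(1),\qquad M_T=\sum_{t=q}^{T-1}\{h_T(\mathbf V_{t+1}^*)-P_Th_T(\mathbf V_t^*)\},\tag{A.5}$$

where the remainder is bounded by a constant. The summands of $M_T$ are bounded martingale differences. Their conditional variances are $s_T(\mathbf V_t^*)$, where $s_T=P_T(h_T^2)-(P_Th_T)^2$. By invariance,

$$\pi_Ts_T=\pi_T\{g_T(h_T+P_Th_T)\}=\gamma_T(0)+2\sum_{k\ge1}\gamma_T(k),\qquad\gamma_T(k)=\pi_T(g_TP_T^kg_T).$$

Here $\gamma_T(k)$ is the lag $k$ autocovariance of the stationary version of $Z_t^*$. It tends to $\operatorname{Cov}(Z_1,Z_{1+k})$ by Theorem 3.3 for blocks of length $q+k$, because $g$ is bounded and almost everywhere continuous and the limit law has a density. Also $|\gamma_T(k)|\le C\varrho^k$ by (3). Therefore $\pi_Ts_T\to\sigma_g^2$.

Let $\eta_t=s_T(\mathbf V_t^*)-\pi_Ts_T$. For any starting distribution, conditioning on $\mathbf V_t^*$ and using (3) gives $|E^*\eta_t\eta_{t+k}|\le C\varrho^k$. Thus $E^*(T^{-1}\sum_t\eta_t)^2=O(1/T)$, and

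$$\frac1T\sum_{t=q}^{T-1}s_T(\mathbf V_t^*)\to\sigma_g^2\quad\text{in mean square}.$$

It follows that $E^*M_T^2/T\to\sigma_g^2$ and $M_T/\sqrt T\Rightarrow N(0,\sigma_g^2)$. By (A.5), this proves assertion 1 and the normal limit of the bootstrap statistic. The same argument with $P,\pi$ in place of $P_T,\pi_T$ gives the normal limit of the original statistic. If $\sigma_g^2>0$, the limiting distribution function is continuous, so both convergences are uniform and (4) follows. $\square$

## Appendix B. Vanishing limit variance

Nothing in Appendix A depends on this appendix. When $\sigma_g^2=0$, Kolmogorov's distance is sensitive to atoms, and weak convergence in Theorem 3.3 has to be strengthened.

**Lemma B.1.** *For each bounded Borel $\varphi$ on $S^q$, $\pi_T\varphi\to\pi\varphi$ almost surely.*

**Proof.** Identity (A.4) holds with $h$ bounded and Borel, and $\pi_T$ is carried by $\{X_1,\dots,X_T\}^q$. It suffices to show that $P_Th-Ph\to0$ uniformly on this set, and for this we may assume $0\le h\le1$. With each $\mathbf v\in S^q$ associate the pair $\mathbf x=(v_1,\dots,v_p)$, $\chi=h(\cdot,v_1,\dots,v_{q-1})$.

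Let $U_1,\dots,U_T$ be uniform on $S$, independent of one another and of the data. Fix indices $i_1,\dots,i_q\le T$, not necessarily distinct. Conditioning on the $U_i$ shows that (A.2) holds for $\mathbf v=(U_{i_1},\dots,U_{i_q})$ outside a negligible event.

Now exchange $U_i$ with $X_i$ for each $i\in\{i_1,\dots,i_q\}$. This alters boundedly many factors of the joint density, each lying in $[c,C]$ by Lemma A.1, so negligible events remain negligible. It also alters at most $q(p+1)$ terms of each sum $D$. Hence, outside a negligible event, (A.2) holds up to additive errors $O(1)$ for the actual data and $\mathbf v=(X_{i_1},\dots,X_{i_q})$. There are only $T^q$ choices of indices, and $Tb^p\to\infty$, so the claim follows. $\square$

**Proof of Proposition 4.1.** Take $q=\max(m,p)$. The function $h=\sum_{k\ge0}(P^kg-\theta)$ is continuous. As in the proof of Theorem 4.1, $h(\mathbf V_{t+1})-Ph(\mathbf V_t)$ has mean zero and variance $\sigma_g^2=0$. So

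$$g(\mathbf V_t)-\theta=h(\mathbf V_t)-h(\mathbf V_{t+1})\quad a.s.$$

Both sides are continuous functions of $q+1$ consecutive observations, whose law has support $S^{q+1}$. The identity therefore holds for every sequence in $S$, including the bootstrap series. In particular $\theta^*=\theta$.

Extend the stationary bootstrap series to all integer times. Up to a common factor, which does not affect $d_0$, the two statistics are $h(\mathbf V_m)-h(\mathbf V_{T+1})$ and $h(\mathbf V_m^*)-h(\mathbf V_{T+1}^*)$. By (3), the laws of the two pairs of endpoints are within $O(\varrho^T)$ of $\pi\otimes\pi$ and $\pi_T\otimes\pi_T$ in total variation. Since $d_0$ is subadditive under convolution, the left side of (4) is at most

$$2\sup_z|\pi_T(h\le z)-\pi(h\le z)|+O(\varrho^T).$$

Apply Lemma B.1 to $1\{h\le z\}$ and $1\{h<z\}$, with $z$ running over the quantiles of rational order of $h$ under $\pi$. By monotonicity, the supremum tends to zero almost surely. $\square$
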